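# GROWTH, POVERTY TRAPS AND PARETO LAWS FOR OPTIMAL WEALTH UNDER MARKOV-SWITCHING RISK AVERSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite horizon consumption and investment, without borrowing or short sales, when a finite irreducible Markov chain switches both a jump-diffusion market and the investor's utility. The utilities have relative risk aversion between two positive constants and are asymptotically of power type at zero and infinity. This includes power utilities with regime-dependent exponents, for which the Hamilton-Jacobi-Bellman equation does not separate. We assume positive interest rates, nondegenerate volatility, a positive risk premium in some regime, all exponential moments for large logarithmic jumps, and a positive discount rate at which the two limiting power problems are finite.

We construct the unique optimal strategy and classify the long-run behaviour of wealth, including the critical cases. Two computable discount rates separate exponential growth from exponential decay. Between them there is either a poverty trap or a stationary distribution with two exact Pareto tails, according to their order. For one stock with jumps, and either one regime or fast switching, we determine that order when the two limiting risk aversions lie on the same side of one and their portfolios have positive growth.

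**Keywords:** Stochastic optimal control, Markov-switching, Jump-diffusion, State-dependent risk aversion, Wealth distribution.

**AMS classification:** 93E20, 91G10, 49L20, 60J25

## 1. INTRODUCTION

Markets move between booms and crises, and attitudes to risk move with them. A basic question about an investor who consumes and invests optimally through these changes is what eventually becomes of her wealth.

For a single power utility the answer follows from scale invariance. The optimal strategy is proportional to wealth, as shown by Merton [15] for diffusions and, with regime switching, by Sotomayor and Cadenillas [17] and Gutekunst, Herdegen and Hobson [7]. Wealth then grows or decays exponentially, except at one critical discount rate. Its initial level has no bearing on the outcome, and it has no stationary distribution.

Azevedo, Pinheiro and Weber [1] developed dynamic programming for Markov-switching jump-diffusions and applied it to an investor whose utility $c^{\gamma_i}/\gamma_i$ has an exponent depending on the regime $i$. Their Theorem 4.1 asserts that the optimal strategy is still proportional to wealth. This cannot be obtained from their separated value function when the exponents differ (Remark 3.7). The loss of scale invariance in their model turns out to change the long-run behaviour of wealth qualitatively.

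We solve the infinite horizon version of that problem, for several stocks and a larger class of utilities, under assumptions (A1)-(A4) below. Theorem 4.1 gives two thresholds for the discount rate $\rho$. The threshold $\rho_+$ depends on preferences at high consumption, and $\rho_-$ on preferences at low consumption.

| Discount rate | Optimal wealth |
|---|---|
| below both thresholds | grows exponentially |
| above both thresholds | decays exponentially |
| $\rho_-<\rho<\rho_+$ | grows or decays, with probabilities depending on initial wealth |
| $\rho_+<\rho<\rho_-$ | converges in law to a distribution with two Pareto tails |

The theorem also settles the cases $\rho=\rho_\pm$ and identifies the growth rates and tail exponents. The stationary law arises without labour income, mortality or decreasing returns. Theorem 4.5 decides which intermediate phase occurs in the one-stock setting described in the abstract. There, wealth can be stationary when the rich are closer to logarithmic utility than the poor, and a trap appears when they are further from it.

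The closest work on switching risk aversion is recent. Huang, Ignat, Pirvu and Vafadar [9] construct a classical solution for utility of terminal wealth in a Black-Scholes market with one irreversible switch. Ma, Song and Toda [12] consider saving in discrete time without portfolio choice. They show that the prospect of lower risk aversion drives the marginal propensity to consume of the rich to zero, an effect that reappears in Theorem 3.5. They do not study the distribution of wealth. Broux-Quemerais et al. [5] note that regime-switching power forward utilities must have a common exponent.

On the long-run side, Pareto laws are known in models with labour income [4, 13] or random resetting [2, 3]. Mitra and Roy [16] give a condition for avoiding extinction in a growth model without portfolio choice, and observe that it is not monotone in risk aversion. Proposition 4.4 is a counterpart with an optimally chosen portfolio. The adjustment of the portfolio cancels their effect exactly in an unconstrained Black-Scholes market, and we show that the cancellation is incomplete when there are jumps. We know of no earlier classification of the kind given in Theorem 4.1.

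Several tools come from other work. The inheritance of bounds on risk aversion is known for terminal wealth [11]. Obtaining regularity from a lower bound on the optimal portfolio follows Zariphopoulou [20]. The Lyapunov arguments are of Lamperti type [14], and the Tauberian approach to tails follows [2, 3].

Section 2 sets up the problem and defines the thresholds. Section 3 constructs the optimal feedback. Section 4 contains the classification, the ordering of the thresholds and an example. Section 5 concludes, and Appendix A proves a coupling estimate.

## 2. SETTING AND FORMULATION OF THE PROBLEM

We work with the following independent processes and the augmented filtration that they generate:

- (i) an irreducible Markov chain $\alpha$ on a finite set $S$, possibly a single point, with generator $Q=(q_{ij})$ and invariant law $\pi$;
- (ii) a $d$-dimensional Brownian motion $W$;
- (iii) for each $i\in S$, a Poisson random measure $J_i$ with intensity $dt\,\nu_i(dz)$, where $\nu_i$ is a measure on $(-1,\infty)^d\setminus\{0\}$.

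Write $\tilde J$ for the compensated measure of $J_{\alpha(t-)}$. In regime $i$ the bond pays interest $r_i$. The $d$ stocks have excess returns $b_i\in\mathbb R^d$, volatility matrix $\sigma_i$ and relative jumps $z$. Call a regime *active* if $b_i$ has a positive component. Put $\Gamma(z)=\max_k\max\{1+z_k,(1+z_k)^{-1}\}$.

**(A1)** For every $i$, $r_i>0$, $\sigma_i$ is invertible, and $\int|z|^2\Gamma(z)^p\,\nu_i(dz)<\infty$ for all $p>0$. At least one regime is active.

Lognormal jumps and jumps of infinite variation are allowed. Portfolios are row vectors in $\Theta=\{\theta\in[0,1]^d:\sum_k\theta_k\le1\}$. The estimates of jump integrals below all rest on (A1) and the inequalities
$$\Gamma(z)^{-1}\le1+\theta z\le\Gamma(z),\qquad |\log(1+\theta z)-\log(1+\theta'z)|\le|\theta-\theta'|\,|z|\,\Gamma(z).\tag{1}$$

A predictable pair $(c,\theta)$ with values in $(0,\infty)\times\Theta$ is *admissible* from $x>0$ if $c$ is locally integrable and the solution of
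$$dX_t=\big((r_{\alpha_t}+\theta_tb_{\alpha_t})X_t-c_t\big)dt+X_{t-}\theta_t\Big(\sigma_{\alpha_t}dW_t+\int z\,\tilde J(dt,dz)\Big),\qquad X_0=x,$$
stays positive. Let $\mathcal C(x)$ be the set of the corresponding consumption processes, and let $\underline r=\min_i r_i$. Scaling a strategy, adding two strategies, and holding only the bond show that
$$\mathcal C(\lambda x)=\lambda\mathcal C(x),\qquad \mathcal C(x)+\mathcal C(x')\subset\mathcal C(x+x'),\qquad \underline r\,x\in\mathcal C(x).\tag{2}$$

The objective and the value function are
$$\mathcal J_i(c)=E_i\int_0^\infty e^{-\rho t}U_{\alpha_t}(c_t)\,dt,\qquad V_i(x)=\sup_{c\in\mathcal C(x)}\mathcal J_i(c).$$

**(A2)** Each $U_i$ is $C^2$ on $(0,\infty)$, with $U_i'>0$ and $\underline R\le-cU_i''(c)/U_i'(c)\le\overline R$ for constants $0<\underline R\le\overline R$.

**(A3)** There are $\gamma_\pm<1$, nonzero vectors $w^\pm\in[0,\infty)^S$ and $\delta>0$ such that
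$$c^{1-\gamma_+}U_i'(c)=w_i^++O(c^{-\delta})\quad(c\to\infty),\qquad c^{1-\gamma_-}U_i'(c)=w_i^-+O(c^{\delta})\quad(c\to0).$$

Write $u_\gamma(c)=c^\gamma/\gamma$ and $u_0=\log$. The utilities $U_i=u_{\gamma_i}$ with $\gamma_i<1$ satisfy (A2) and (A3), with
$$\gamma_+=\max_i\gamma_i,\qquad\gamma_-=\min_i\gamma_i,\qquad w_i^\pm=1_{\{\gamma_i=\gamma_\pm\}}.\tag{3}$$
In general no order between $\gamma_+$ and $\gamma_-$ is assumed.

For $p\in\mathbb C$ define
$$\psi_i(p,\theta)=p(r_i+\theta b_i)+\tfrac12p(p-1)|\theta\sigma_i|^2+\int\big((1+\theta z)^p-1-p\theta z\big)\nu_i(dz).$$
The growth rate of the portfolio $\theta$ is $\ell_i(\theta)=\partial_p\psi_i(0,\theta)$. With $L=\log(1+\theta z)$,
$$\psi_i(p,\theta)=p\,\ell_i(\theta)+\tfrac12p^2|\theta\sigma_i|^2+\int(e^{pL}-1-pL)\,\nu_i(dz).\tag{4}$$

For $\gamma<1$, the function $\psi_i(\gamma,\cdot)/\gamma$, read as $\ell_i$ when $\gamma=0$, is strictly concave. Its maximizer $\theta_i(\gamma)$ over $\Theta$ is nonzero exactly in the active regimes. Put $F_i(\gamma)=\psi_i(\gamma,\theta_i(\gamma))$, and let $\Lambda(\gamma)$ be the Perron eigenvalue of $Q+\operatorname{diag}F(\gamma)$.

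The ratio $F_i(\gamma)/\gamma$ is at least $r_i$, and it is nondecreasing because $\psi_i$ is convex in $p$. Hence the continuous function $\Lambda$ is nonpositive on $(-\infty,0]$ and increases from $0$ on $[0,1)$.

**(A4)** $\rho>\max\{0,\Lambda(\gamma_+),\Lambda(\gamma_-)\}$.

The next lemma concerns a single exponent. Its case $w_i\equiv1$ is in [7]. We need to allow zero weights.

**Lemma 2.1.** *Assume (A1). Let $\gamma<1$, $w\in[0,\infty)^S\setminus\{0\}$ and $\rho>\Lambda(\gamma)$. The system*
$$(\rho-F_i(\gamma))\xi_i-(Q\xi)_i=(1-\gamma)m_i\xi_i,\qquad m_i=(w_i/\xi_i)^{1/(1-\gamma)},\tag{5}$$
*has a unique positive solution. The function*
$$g(\rho;\gamma,w)=\sum_i\pi_i\big(\ell_i(\theta_i(\gamma))-m_i\big)\tag{6}$$
*is continuous and strictly decreasing in $\rho$, and tends to $-\infty$ as $\rho\to\infty$.*

*Proof.* Write the left side of (5) as $M\xi$. Call $\xi>0$ a subsolution if $M\xi\le(1-\gamma)m(\xi)\xi$, and a supersolution if the reverse inequality holds.

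Let $\xi$ be a subsolution and $\xi'$ a supersolution. Suppose that $\max_j\xi_j/\xi_j'$ exceeds one and is attained at $i$. Then
$$\frac{(M\xi)_i}{\xi_i}\ge\frac{(M\xi')_i}{\xi_i'}\ge(1-\gamma)m_i(\xi')\ge(1-\gamma)m_i(\xi)\ge\frac{(M\xi)_i}{\xi_i}.$$
Equality forces $w_i=0$, and forces the maximum to be attained at every $j$ with $q_{ij}>0$. Irreducibility gives $w=0$, a contradiction. Thus $\xi\le\xi'$, which proves uniqueness.

The matrix $M^{-1}$ has positive entries. A small multiple of $M^{-1}w$ is a subsolution, and a large multiple of the Perron vector is a supersolution. Between them, the map $\xi\mapsto\xi+\epsilon((1-\gamma)m(\xi)\xi-M\xi)$ preserves order for small $\epsilon$. Iterating it from the subsolution gives a solution.

By comparison, $\xi$ is nonincreasing in $\rho$. If one coordinate agreed at two values of $\rho$, its equation in (5) would be contradicted, so the decrease is strict. Continuity follows from monotonicity and uniqueness. Finally, $(1-\gamma)m_i\ge\rho-F_i(\gamma)$ at an index maximizing $\xi_i$. $\square$

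Define
$$\rho^*(\gamma,w)=\inf\{\rho>\Lambda(\gamma):g(\rho;\gamma,w)\le0\}.$$
Let $\xi^\pm,m^\pm,g_\pm,\rho_\pm$ denote $\xi,m,g,\rho^*$ for the data $(\gamma_\pm,w^\pm)$. Under (A4),
$$\operatorname{sign}g_\pm=\operatorname{sign}(\rho_\pm-\rho).\tag{7}$$

## 3. DYNAMIC PROGRAMMING AND THE OPTIMAL FEEDBACK

Throughout this section (A1)-(A4) hold. Constants $C$ may change from line to line, and $\delta\in(0,1)$ will be decreased finitely many times. Fix $p_0\in(0,1)$ with $p_0>\gamma_\pm$ and $\Lambda(p_0)<\rho$.

**Lemma 3.1.** *For $0<p\le p_0$ and every admissible strategy,*
$$E[X_t^p]\le Cx^pe^{\Lambda(p)t},\qquad E\int_0^\infty e^{-\rho t}c_t^p\,dt\le Cx^p.$$

*Proof.* Let $h>0$ be the Perron vector for $\Lambda(p)$. By Itô's formula, the nonnegative process $e^{-\rho t}h_{\alpha_t}X_t^p$ has drift at most
$$-e^{-\rho t}h_{\alpha_t}X_t^p\big(\rho-\Lambda(p)+pc_t/X_t\big).$$
Both bounds follow by localization and Fatou's lemma, since $c^p\le X^p(1+c/X)$. $\square$

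By (A2) and (A3), for some $N$,
$$-C(1+c^{-N})\le U_i(c)\le C(1+c^{p_0}).\tag{8}$$
Lemma 3.1 and (2) show that $\mathcal J_i$ is well defined in $[-\infty,\infty)$, and that $V_i$ is nondecreasing, concave and satisfies bounds of the form (8). Put $\tilde U_i(v)=\sup_{c>0}(U_i(c)-cv)$ and
$$\begin{aligned}\mathcal A^\theta\varphi(x,i)={}&(r_i+\theta b_i)x\varphi_i'+\tfrac12|\theta\sigma_i|^2x^2\varphi_i''+(Q\varphi)_i\\&+\int\big(\varphi_i(x+x\theta z)-\varphi_i(x)-x\theta z\,\varphi_i'(x)\big)\nu_i(dz).\end{aligned}$$

Our utilities do not satisfy the Lipschitz hypotheses of [1], so we give the dynamic programming argument, which follows the usual lines [6].

**Lemma 3.2.** *Let the utilities be any nondecreasing concave functions satisfying (8). For bounded stopping times $\tau$, which may depend on the strategy,*
$$V_i(x)=\sup_{(c,\theta)}E_i\Big[\int_0^\tau e^{-\rho t}U_{\alpha_t}(c_t)\,dt+e^{-\rho\tau}V_{\alpha_\tau}(X_\tau)\Big].\tag{9}$$
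*At every point where $V_i$ is twice differentiable and $V_i'>0$,*
$$\rho V_i(x)=\tilde U_i(V_i'(x))+\max_{\theta\in\Theta}\mathcal A^\theta V(x,i).\tag{10}$$

*Proof.* Conditionally on $\mathcal F_\tau$, the continuation of a strategy is an admissible functional of the noise after $\tau$. Therefore
$$E\Big[\int_\tau^\infty e^{-\rho t}U_{\alpha_t}(c_t)\,dt\,\Big|\,\mathcal F_\tau\Big]\le e^{-\rho\tau}V_{\alpha_\tau}(X_\tau),\tag{11}$$
which gives one inequality in (9).

For the other, partition $(0,\infty)$ into intervals $[x_k,x_{k+1})$ on which every $V_j$ varies by at most $\epsilon$. Choose an $\epsilon$-optimal strategy from each $(x_k,j)$. On $\{X_\tau\in[x_k,x_{k+1}),\alpha_\tau=j\}$, continue with that strategy scaled by $X_\tau/x_k$. By the strong Markov property of the noise, its conditional value is at least $V_j(X_\tau)-2\epsilon$.

To prove (10), let $\Delta(x',j)$ equal $\min\{1,(x'-x)^2\}$ if $j=i$, and $1$ otherwise. There are $C^2$ functions $\varphi^\pm$ with
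$$\epsilon\Delta\le\pm(\varphi^\pm-V)\le3\epsilon\Delta.$$
Near $(x,i)$ take the Taylor polynomial of $V_i$ plus $\pm2\epsilon(x'-x)^2$, and extend by a partition of unity. Replacing $V$ by $\varphi^\pm$ changes the right side of (10) by $O(\epsilon)$. Let $O$ be a small open interval around $x$, and let $\tau$ be the minimum of $1$ and the exit time from $O\times\{i\}$. The stochastic integrals stopped at $\tau$ are martingales, by (A1) and the growth of $V$.

If the right side of (10) is larger than the left, some constant $(c,\theta)$ satisfies
$$U_i(c)-c(\varphi_i^-)'+\mathcal A^\theta\varphi^->\rho\varphi_i^-\quad\text{on }O,$$
for small $\epsilon$ and $O$. Itô's formula then contradicts (9).

If it is smaller, there is $\eta>0$ such that
$$\tilde U_i((\varphi_i^+)')+\max_\theta\mathcal A^\theta\varphi^+\le\rho\varphi_i^+-\eta\quad\text{on }O,$$
and $\varphi^+\ge V+\eta$ outside $O\times\{i\}$. Itô's formula bounds every expectation in (9) by $V_i(x)-\eta e^{-\rho}$, again a contradiction. $\square$

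**Lemma 3.3.** *Each $V_i$ is $C^1$. The function $x^{\underline R}V_i'(x)$ is nonincreasing and $x^{\overline R}V_i'(x)$ is nondecreasing.*

*Proof.* For $c\in\mathcal C(1)$, (A2) says that $U_j(xc_t)$ is a convex function of $u_{1-\overline R}(x)$. Integration and suprema preserve convexity, so the same is true of $V_i(x)=\sup_{c\in\mathcal C(1)}\mathcal J_i(xc)$.

Let $\mathsf M(a,a')$ be the power mean with exponent $1-\underline R$. It is increasing, concave and homogeneous of degree one. With $(\lambda,\lambda')=\nabla\mathsf M(x,x')$, we have $\mathsf M(a,a')\le\lambda a+\lambda'a'$, with equality at $(x,x')$. For $c\in\mathcal C(x)$ and $c'\in\mathcal C(x')$, (2) and (A2) give
$$V_i(\mathsf M(x,x'))\ge\mathcal J_i(\lambda c+\lambda'c')\ge\mathcal J_i(\mathsf M(c,c'))\ge\tfrac12\mathcal J_i(c)+\tfrac12\mathcal J_i(c').$$
Thus $V_i$ is a concave function of $u_{1-\underline R}(x)$. The two properties force the one-sided derivatives to agree, and they are equivalent to the stated monotonicities. $\square$

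Below, upper signs refer to $x\to\infty$ and lower signs to $x\to0$.

**Lemma 3.4.** *We have $x^{1-\gamma_\pm}V_i'(x)=\xi_i^\pm+O(x^{\mp\delta})$. In particular, $V_i'>0$ and the ratios $V_j'/V_i'$ are bounded.*

*Proof.* Fix one end and drop its sign from $\gamma,w,\xi$. Let $v_i$ be the value function for the utilities $w_iu_\gamma$. By scaling, $v_i=\hat\xi_iu_\gamma$, up to an additive constant when $\gamma=0$. We claim that $\hat\xi=\xi$.

If $\gamma=0$, then $\hat\xi=(\rho-Q)^{-1}w$, which solves (5). If $\gamma>0$, irreducibility gives $\hat\xi>0$. If $\gamma<0$, positivity follows from Jensen's inequality and the bound $E\int_0^1c_t\,dt\le Cx$, which comes from the wealth equation. In both of the latter cases (10) applies to $v$ and reduces to (5). This proves the claim.

Decrease $\delta$ so that $\gamma_\pm\mp\delta\ne0$ and $\gamma_-+\delta\le p_0$. Integrating (A3) gives constants $a_i$ such that
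$$|U_i(c)-w_iu_\gamma(c)-a_i|\le C\sum_{p\in\mathcal P}c^p.$$
At the upper end this holds for $c\ge1$, with $\mathcal P=\{\gamma-\delta\}$. At the lower end it holds for all $c>0$, with $\mathcal P=\{\gamma+\delta,p_0\}$.

Put $\epsilon=x^{\mp\eta}$, with $\eta>0$ small, and let $x'$ be $x$ or $x/(1+\epsilon)$. For $c\in\mathcal C(x')$, the plan $\hat c=c+\underline r\epsilon x'$ belongs to $\mathcal C((1+\epsilon)x')$. At the upper end it exceeds one for large $x$. For $p\in\mathcal P$,
$$E\int_0^\infty e^{-\rho t}\hat c_t^{\,p}\,dt\le Cx^p\epsilon^{-|p|}\le C\epsilon x^\gamma.$$
The first inequality uses Lemma 3.1 if $p>0$, and the lower bound on $\hat c$ if $p<0$.

Both objectives increase when $c$ is replaced by $\hat c$. With $\bar a=(\rho-Q)^{-1}a$, we obtain
$$v_i\big(x/(1+\epsilon)\big)-C\epsilon x^\gamma\le V_i(x)-\bar a_i\le v_i\big((1+\epsilon)x\big)+C\epsilon x^\gamma.$$
Hence $V_i=v_i+\bar a_i+O(\epsilon x^\gamma)$. By concavity, $V_i'(x)$ lies between the difference quotients with steps $\pm x\sqrt\epsilon$. Both equal $x^{\gamma-1}(\xi_i+O(\sqrt\epsilon))$. $\square$

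We now use the variable $y=\log x$. By the last two lemmas, $\log V_i'(e^y)$ is Lipschitz, and
$$R_i(y)=-\frac{d}{dy}\log V_i'(e^y)\in[\underline R,\overline R]\quad\text{a.e.}$$
Define the consumption-wealth ratio $m_i^*(y)=e^{-y}(U_i')^{-1}(V_i'(e^y))$.

**Theorem 3.5.** *Assume (A1)-(A4). In an active regime, $V_i$ is $C^2$ and (10) holds everywhere, with a unique maximizer $\theta_i^*(y)$ that is bounded away from zero. In an inactive regime, (10) holds everywhere as a first order equation with $\theta_i^*=0$. The functions $m_i^*$ and $\theta_i^*$ are bounded and Lipschitz, and*
$$|m_i^*(y)-m_i^\pm|+|\theta_i^*(y)-\theta_i(\gamma_\pm)|\le Ce^{-\delta|y|}\qquad(\pm y\ge0).\tag{12}$$

*Proof.* Let $c=e^ym_i^*(y)$. The derivative of $\log c$ in $y$ lies between $\underline R/\overline R$ and $\overline R/\underline R$, and
$$m_i^*(y)^{1-\gamma_\pm}=\frac{c^{1-\gamma_\pm}U_i'(c)}{x^{1-\gamma_\pm}V_i'(x)}.$$
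So (A3) and Lemma 3.4 give (12) for $m_i^*$. Being bounded, with a Lipschitz logarithm, $m_i^*$ is Lipschitz.

Let $I(y,\theta)$ be the jump integral in $\mathcal A^\theta V(x,i)$ divided by $xV_i'(x)$. It is concave in $\theta$, nonpositive and zero at $\theta=0$. Its gradient is
$$\nabla_\theta I(y,\theta)=\int z\Big[\exp\Big(-\int_0^{\log(1+\theta z)}R_i(y+s)\,ds\Big)-1\Big]\nu_i(dz).\tag{13}$$
By (1), $|\nabla_\theta I|\le C|\theta|$. For almost every $y$, (10) reads
$$k(y)=\max_{\theta\in\Theta}H(y,\theta),\qquad H(y,\theta)=\theta b_i-\tfrac12|\theta\sigma_i|^2R_i(y)+I(y,\theta),\tag{14}$$
where
$$k=\frac{\rho V_i-(QV)_i-\tilde U_i(V_i')}{xV_i'}-r_i.$$
The function $k$ is locally Lipschitz, and it is bounded by (14). Almost everywhere,
$$k'=\rho-(QV')_i/V_i'-m_i^*R_i-(k+r_i)(1-R_i).$$
This is bounded, so $k$ is globally Lipschitz.

If $i$ is inactive, the maximizer in (14) is zero, and $k\equiv0$ by continuity. Suppose that $i$ is active. Since $\theta b_i-C|\theta|^2\le H\le\theta b_i$, the maximizer satisfies $|\theta|\ge\theta_0$ for a constant $\theta_0>0$. We can therefore solve (14) for $R_i$:
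$$R_i(y)=\max_{\theta\in\Theta,\ |\theta|\ge\theta_0}\frac{2(\theta b_i+I(y,\theta)-k(y))}{|\theta\sigma_i|^2}\quad\text{a.e.}\tag{15}$$

Let $\omega(h)=\|R_i(\cdot+h)-R_i\|_\infty$. Shifting $y$ by $h$ changes the inner integral in (13) by at most $\min\{|z|\Gamma(z)\omega(h),\overline R|h|\}$. Use the first bound for small $z$ and the second for the rest. For every $\epsilon>0$ this gives
$$|\nabla_\theta I(y+h,\theta)-\nabla_\theta I(y,\theta)|\le\epsilon\,\omega(h)+C_\epsilon|h|.$$
By (15), $\omega(h)\le C\epsilon\,\omega(h)+C_\epsilon'|h|$. Taking $\epsilon$ small shows that $R_i$ has a Lipschitz version. Thus $V_i$ is $C^2$, (14) holds everywhere, and $\nabla_\theta H$ is Lipschitz in $y$.

The function $H$ is uniformly strongly concave in $\theta$. A uniform change in its gradient therefore moves its maximizer by at most a constant multiple of that change. In particular, $\theta_i^*$ is Lipschitz.

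Finally, Lemma 3.4 gives
$$\int_y^{y+h}(R_i(s)-1+\gamma_\pm)\,ds=O(e^{-\delta|y|})\qquad(0<h\le1,\ \pm y\ge0).$$
Take $h=e^{-\delta|y|/2}$ and use the Lipschitz bound. As $R_i$ is bounded, we get $|R_i(y)-1+\gamma_\pm|\le Ce^{\mp\delta y/2}$ for all real $y$. Replacing $R_i$ by $1-\gamma_\pm$ in (13) and (14) thus changes $\nabla_\theta H$ by $O(e^{\mp\delta y/2})$. The resulting function is maximized at $\theta_i(\gamma_\pm)$. This proves (12) after halving $\delta$. $\square$

**Proposition 3.6 (Verification).** *Assume (A1)-(A4). The feedback $c_t=m^*_{\alpha_{t-}}(Y_{t-})X_{t-}$, $\theta_t=\theta^*_{\alpha_{t-}}(Y_{t-})$, where $Y=\log X$, is the unique optimal strategy up to null sets.*

*Proof.* Under this feedback,
$$dY_t=\big(\ell_{\alpha_t}(\theta_t)-m_{\alpha_t}^*(Y_t)\big)dt+\theta_t\sigma_{\alpha_t}dW_t+\int\log(1+\theta_tz)\,\tilde J(dt,dz).\tag{16}$$
The coefficients are bounded and Lipschitz, the jump coefficient in $L^2(\nu_i)$. There is a unique strong solution, and $(Y,\alpha)$ is strong Markov. By (A1), $\sup_{s\le t}|Y_s|$ has all exponential moments.

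Apply Itô's formula between switching times. In inactive regimes only one derivative is needed. Equation (10) gives
$$V_i(x)=E_i\Big[\int_0^te^{-\rho s}U_{\alpha_s}(c_s)\,ds+e^{-\rho t}V_{\alpha_t}(X_t)\Big].$$
The expectation of the last term has nonpositive upper limit, by Lemma 3.1 and the upper bound on $V$. Hence the feedback is optimal.

Strict concavity and (2) make optimal consumption unique. For an optimal strategy, (9) forces equality in (11), so consumption determines $X$. The covariation of $X$ with $W$ then determines $\theta$. $\square$

**Remark 3.7.** For the utilities (3), a very rich investor holds approximately $\theta_i(\max_j\gamma_j)$ and a very poor one $\theta_i(\min_j\gamma_j)$, whatever the current exponent.

The separation asserted in [1, Theorem 4.1] also fails on a finite horizon. For exponents in $(0,1)$, holding the bond without consuming shows that the value at $(t,x,i)$ is at least
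$$e^{-\rho T}P(\alpha_T=j\mid\alpha_t=i)\,u_{\gamma_j}(x)$$
for every $j$. If $t<T$ and a regime with $\gamma_j\ne\gamma_i$ can be reached, no multiple of $u_{\gamma_i}$ satisfies this for all $x$. The discrepancy arises in equation (23) of [1], where $u_{\gamma_j}$ is replaced by $u_{\gamma_i}$ in the switching term.

## 4. APPLICATION TO THE LONG-RUN BEHAVIOUR OF WEALTH

From now on $X$ is optimal wealth, $Y=\log X$ and $Z=(Y,\alpha)$.

### 4.1. The classification

Define
$$A_\pm(p)=Q+\operatorname{diag}\big(\psi_i(p,\theta_i(\gamma_\pm))-pm_i^\pm\big).$$
For real $p$ let $\kappa_\pm(p)$ be the Perron eigenvalue. It is analytic, with $\kappa_\pm(0)=0$ and $\kappa_\pm'(0)=g_\pm$. It is convex, because the Perron eigenvalue is a convex increasing function of the diagonal. It dominates each diagonal entry, so by (4), applied in an active regime, it grows at least quadratically.

Thus $\kappa_\pm$ is strictly convex. When $g_\pm\ne0$ it has exactly one nonzero root, with sign opposite to that of $g_\pm$. Let $\beta_\pm>0$ be the absolute value of that root.

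**Theorem 4.1.** *Assume (A1)-(A4). The following statements hold from every initial state.*

**(a) Growth.** *If $\rho<\rho_+$ and $\rho\le\rho_-$, then $t^{-1}\log X_t\to g_+>0$ almost surely.*

**(b) Decay.** *If $\rho\ge\rho_+$ and $\rho>\rho_-$, then $t^{-1}\log X_t\to g_-<0$ almost surely.*

**(c) Poverty trap.** *If $\rho_-<\rho<\rho_+$, then $t^{-1}\log X_t$ converges almost surely to either $g_+>0$ or $g_-<0$. Both outcomes have positive probability. With $\asymp$ denoting two-sided bounds up to positive constants,*
$$P_{x,i}(X_t\to0)\asymp x^{-\beta_+}\quad(x\to\infty),\qquad P_{x,i}(X_t\to\infty)\asymp x^{\beta_-}\quad(x\to0).$$

**(d) Stationarity.** *If $\rho_+<\rho<\rho_-$, then $(X,\alpha)$ has a unique invariant probability $\Pi$ on $(0,\infty)\times S$, to which its law converges exponentially fast in total variation. There are $C_\pm\in(0,\infty)$ such that*
$$\Pi(X>x)\sim C_+x^{-\beta_+}\quad(x\to\infty),\qquad\Pi(X<x)\sim C_-x^{\beta_-}\quad(x\to0).$$

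**(e) Critical case.** *If $\rho_+\le\rho\le\rho_-$ with at least one equality, then $\liminf X_t=0$ and $\limsup X_t=\infty$ almost surely, and there is no invariant probability on $(0,\infty)\times S$.*

The five cases are exhaustive.

### 4.2. Proof of the classification

Let $P_t$ be the transition kernel of $Z$. Total variation distance is normalized to have maximum one. The following lemma is proved in Appendix A.

**Lemma 4.2.** *For each $K>0$ there is $\epsilon>0$ such that, for all $s,s'\in[-K,K]\times S$,*
$$P_s(Y_2>K)\ge\epsilon,\qquad P_s(Y_2<-K)\ge\epsilon,\qquad\|P_2(s,\cdot)-P_2(s',\cdot)\|_{TV}\le1-\epsilon.$$

Let $\mathcal D$ be the class of functions that are $C^2$ in $y$ and, together with their first two derivatives, grow at most exponentially in $|y|$. Dynkin's formula holds on $\mathcal D$ for the generator $\mathcal L$ of $Z$. By (4), (12) and (16), for each vector $h$,
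$$\mathcal L(e^{py}h)=e^{py}\big(A_+(p)+O(e^{-\delta y})\big)h\qquad(y\ge0),\tag{17}$$
locally uniformly in $p\in\mathbb C$. If $f\in\mathcal D$ vanishes for large $y$, only long jumps contribute to $\mathcal Lf$ there. So (A1) gives
$$\mathcal Lf(y,i)=O(e^{-Ny})\quad(y\to\infty)\qquad\text{for every }N.\tag{18}$$

**Lemma 4.3.** *Let $\Pi$ be an invariant probability. Suppose that $\phi\in\mathcal D$ is bounded for $y\le0$, tends to $\infty$ as $y\to\infty$, and satisfies $\mathcal L\phi\ge0$ for large $y$. Then $E_\Pi|\phi(Z_2)-\phi(Z_0)|=\infty$.*

*Proof.* Suppose that $\mathcal L\phi\ge0$ for $y\ge K$, and take $K'>\sup_{y\le K}\phi$. Let $\Phi\ge0$ be convex and $C^2$, with bounded first and second derivatives, and with zero set $(-\infty,K']$. For $f=\Phi\circ\phi$, convexity gives
$$\mathcal Lf\ge\Phi'(\phi)\mathcal L\phi\ge0$$
everywhere. Hence $P_2f\ge f$. By Lemma 4.2, the inequality is strict on $\{y\le K\}$, and this set has positive $\Pi$-measure.

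If the increment of $\phi$ were integrable, then $f(Z_2)-f(Z_0)$ would be integrable with positive mean. But the increments of $f\wedge n$ have mean zero by invariance. Dominated convergence gives a contradiction. $\square$

*Proof of Theorem 4.1.* Let $\Omega_\pm=\{Y_t\to\pm\infty\}$. We argue at $+\infty$. Each argument, including Lemma 4.3, has a mirror image at $-\infty$. Write $\beta=\beta_+$, and let $h(p)>0$ be a Perron vector of $A_+(p)$.

*Step 1: escape or oscillation.* Apply Lévy's zero-one law along the first visits to $[-K,K]$ after times $1,2,\dots$. By Lemma 4.2, almost surely on $\{\liminf|Y_t|<K\}$ we have $\sup Y>K$ and $\inf Y<-K$. Since $K$ is arbitrary, almost every path outside $\Omega_+\cup\Omega_-$ satisfies
$$\limsup Y_t=\infty,\qquad\liminf Y_t=-\infty.\tag{19}$$

*Step 2: the speed of escape.* By (6), there is a vector $\zeta$ with
$$(Q\zeta)_i=g_+-\ell_i(\theta_i(\gamma_+))+m_i^+.$$
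For $f(y,i)=y+\zeta_i$, (12) gives
$$\mathcal Lf=g_++O(e^{-\delta y})\qquad(y\ge0).\tag{20}$$
The martingale part of $f(Z_t)$ has predictable quadratic variation at most $Ct$, so it is $o(t)$ almost surely. Thus $Y_t/t\to g_+$ on $\Omega_+$. In particular, $\Omega_+$ is null if $g_+<0$.

*Step 3: the case $g_+>0$.* Here $\kappa_+(-\beta)=0$, and $\kappa_+(p)>0$ for $p=-\beta-\delta/2$. Choose positive $\phi_1,\phi_2\in\mathcal D$, equal to one for $y\le0$, such that for large $y$
$$\phi_1=e^{-\beta y}h(-\beta)-e^{py}h(p),\qquad\phi_2=e^{-\beta y}h(-\beta)+e^{py}h(p).$$
By (17) and (18), $\mathcal L\phi_1\le0\le\mathcal L\phi_2$ on some half-line $y\ge K$.

Let $\tau=\inf\{t:Y_t\le K\}$. Step 1 shows that $Y_t\to\infty$ on $\{\tau=\infty\}$, so both $\phi_1(Z_t)$ and $\phi_2(Z_t)$ tend to zero there. Both functions are bounded, and bounded away from zero on $\{y\le K\}$. Optional stopping yields
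$$P_{y,i}(\tau<\infty)\asymp e^{-\beta y}\qquad(y\to\infty).\tag{21}$$

Consequently $P_{y,i}(\Omega_+)\to1$ as $y\to\infty$. By Lévy's law, $\limsup Y_t=\infty$ implies $\Omega_+$ almost surely, so (19) has probability zero. By Lemma 4.2, $P_{y,i}(\Omega_+)$ is bounded away from zero on every right half-line.

*Step 4: the case $g_+=0$.* Now $\kappa_+(p)>0$ for $p=-\delta/2$. Choose positive $\phi_1,\phi_2\in\mathcal D$, equal to one for $y\le0$, such that for large $y$
$$\phi_1=y+\zeta-e^{py}h(p),\qquad\phi_2=y+\zeta+e^{py}h(p).$$
By (17), (18) and (20), again $\mathcal L\phi_1\le0\le\mathcal L\phi_2$ on some half-line $y\ge K$.

Started at any integer time and stopped on entering $\{y\le K\}$, the process $\phi_1(Z)$ is a nonnegative supermartingale. It cannot tend to infinity, so $\Omega_+$ is null. Also, $E_s|\phi_2(Z_2)-\phi_2(Z_0)|$ is bounded in $s$. Lemma 4.3 therefore excludes an invariant probability.

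*Step 5: cases (a), (b), (c) and (e).* In view of (7), Steps 1-4 and their mirror images prove all these assertions except the estimates in (c). For those, observe that
$$P_{y,i}(\tau<\infty)\inf_{y'\le K,\,j}P_{y',j}(\Omega_-)\le P_{y,i}(\Omega_-)\le P_{y,i}(\tau<\infty).$$
The infimum is positive by the mirror image of Step 3. So (21) gives the first estimate, and the second is symmetric.

*Step 6: ergodicity.* Suppose that $g_+<0<g_-$. Fix $p\in(0,\beta_+)$ and $p'\in(-\beta_-,0)$, so that $\kappa_+(p)<0$ and $\kappa_-(p')<0$. Choose $\phi\ge1$ in $\mathcal D$, equal to $e^{py}h(p)$ near $+\infty$, and to $e^{p'y}$ times a Perron vector of $A_-(p')$ near $-\infty$. By (17), (18) and their mirror images, $\mathcal L\phi\le-\lambda\phi+C$ for some $\lambda>0$. Hence
$$P_t\phi\le e^{-\lambda t}\phi+C/\lambda.\tag{22}$$

We use Harris' theorem in the form stated in [8, Section 1]. Suppose that (22) holds and that, on each sublevel set of $\phi$, the transition laws at some time are at mutual total variation distance at most $1-\epsilon$. Then there is a unique invariant probability $\Pi$, and
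$$\|P_t(s,\cdot)-\Pi\|_{TV}\le C\phi(s)e^{-\lambda't}$$
for some $\lambda'>0$. Lemma 4.2 supplies the second hypothesis. Applying the convergence to $\phi\wedge n$ and using (22) gives $\int\phi\,d\Pi<\infty$.

It follows that
$$\hat M(p)=\int_{\{y\ge0\}}e^{py}\,d\Pi$$
converges for $\operatorname{Re}p<\beta$. It diverges for real $p>\beta$, by Lemma 4.3 applied to $e^{py}h(p)$.

*Step 7: the tails.* Let $\chi$ be smooth, equal to zero for $y\le0$ and to one for $y\ge1$. Define the row vector $M(p)$ by $M_i(p)=\int\chi(y)e^{py}\,\Pi(dy,i)$. By (17) and (18),
$$\mathcal L(\chi e^{py}h)=\chi e^{py}A_+(p)h+\mathcal R(p,y)h.$$
The matrix $\mathcal R$ is entire in $p$ and satisfies, locally uniformly in $p$,
$$|\mathcal R(p,y)|\le Ce^{(\operatorname{Re}p-\delta)\max(y,0)}.$$
Integrating against $\Pi$ and using invariance gives
$$M(p)A_+(p)=B(p)\qquad(\operatorname{Re}p<\beta),\tag{23}$$
where $B$ is holomorphic on the larger half-plane $\operatorname{Re}p<\beta+\delta$.

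Suppose that $A_+(p)v=0$, with $\operatorname{Re}p=\beta$ and $\operatorname{Im}p\ne0$. Let $|v|$ be the vector of moduli. By (4) and the triangle inequality,
$$(A_+(\beta)|v|)_i\ge\tfrac12(\operatorname{Im}p)^2|\theta_i(\gamma_+)\sigma_i|^2|v_i|.$$
Multiplying by the positive left null vector of $A_+(\beta)$ shows that both sides vanish. Thus $|v|$ is a multiple of $h(\beta)$ that vanishes in an active regime, and so $v=0$.

At $p=\beta$, the determinant of $A_+(p)$ has a simple zero, since the Perron eigenvalue is simple and $\kappa_+'(\beta)>0$. The function $\hat M-\sum_iM_i$ is entire. By (23), $\hat M$ therefore continues holomorphically across the line $\operatorname{Re}p=\beta$, apart from at most a simple pole at $\beta$.

The Laplace transform of a positive measure is singular at its abscissa of convergence [19, Chapter II]. So the pole is present, with principal part $a/(\beta-p)$ for some $a>0$.

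The Wiener-Ikehara theorem [10, Chapter III] states that a nondecreasing function $T$ satisfies $T(y)\sim ae^y$ if $\int_0^\infty e^{-sy}dT(y)$ converges for $\operatorname{Re}s>1$ and its difference from $a/(s-1)$ extends continuously to $\operatorname{Re}s\ge1$. Apply it to $dT(y)=e^{(\beta+1)y}\Pi(dy\times S)$. Integration by parts gives
$$\Pi(Y>y)=-e^{-(\beta+1)y}T(y)+(\beta+1)\int_y^\infty e^{-(\beta+1)u}T(u)\,du\sim\frac a\beta e^{-\beta y}.$$
This and its mirror image complete the proof of (d). $\square$

### 4.3. The case of one risky asset

We now take $d=1$ and compare the thresholds. Put
$$G_i(\gamma)=F_i(\gamma)+(1-\gamma)\ell_i(\theta_i(\gamma)).$$
Let $\bar F(\gamma)$, $\bar G(\gamma)$ and $\bar\ell(\gamma)$ be the $\pi$-averages of $F_i(\gamma)$, $G_i(\gamma)$ and $\ell_i(\theta_i(\gamma))$. Then $\bar G(0)=\sum_i\pi_i\max_\theta\ell_i(\theta)>0$ is the growth rate of the log-optimal portfolio.

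**Proposition 4.4.** *Assume (A1) and $d=1$. Let $\gamma<1$ and $w\in[0,\infty)^S\setminus\{0\}$.*

*(i) Each $G_i$ is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,1)$. Both monotonicities are strict if $b_i>0$ and $\nu_i\ne0$.*

*(ii) We have $\rho^*(\gamma,w)\ge\bar G(\gamma)\ge\bar G(0)$.*

*(iii) If $Q$ is replaced by $nQ$, then $\rho^*(\gamma,w)\to\max\{\bar F(\gamma),\bar G(\gamma)\}$ as $n\to\infty$. With a single regime, $\rho^*(\gamma,w)$ equals this maximum.*

*Proof.* (i) Drop the index $i$. If $b\le0$, then $G\equiv r$. Suppose that $b>0$, and write $\theta=\theta(\gamma)>0$. The derivative of $\psi(\gamma,\theta)/\gamma$ in $\theta$ is
$$D(\gamma,\theta)=b-(1-\gamma)\theta\sigma^2+\int z\big((1+\theta z)^{\gamma-1}-1\big)\nu(dz).$$
Let $\hat\nu$ be the image of $\nu$ under $z\mapsto L=\log(1+\theta z)$. Define a finite measure and, for $s<1$, a positive function by
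$$\mu(dL)=\theta^2\sigma^2\delta_0(dL)+(1-e^{-L})^2e^{\gamma L}\hat\nu(dL),\qquad f_s(L)=\frac{\int_0^Le^{-su}du}{\int_0^Le^{-u}du},\quad f_s(0)=1.$$
The number $f_s(L)$ is the average of $e^{(1-s)u}$ between $0$ and $L$ with weight $e^{-u}$. Hence $f_s$ is strictly increasing. Using $\theta ze^{-L}=1-e^{-L}$, we find
$$\begin{aligned}\partial_p\psi(\gamma,\theta)-\ell(\theta)&=\gamma\int f_0f_\gamma\,d\mu,&\theta\big(\ell'(\theta)-D(\gamma,\theta)\big)&=-\gamma\int f_\gamma\,d\mu,\\\theta\,\partial_\gamma D&=\int f_0\,d\mu,&\theta^2\partial_\theta D&=-(1-\gamma)\mu(\mathbb R).\end{aligned}$$

Since $\partial_\gamma D>0$, the set where $\theta(\gamma)=1$ is an interval ending at $1$, possibly empty. In its interior $G'=\gamma\int f_0f_\gamma\,d\mu$, which has the sign of $\gamma$. On its complement $D=0$, and implicit differentiation gives
$$\theta'(\gamma)=\frac{\theta\int f_0\,d\mu}{(1-\gamma)\mu(\mathbb R)}.$$
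Therefore
$$G'(\gamma)=\partial_p\psi-\ell+(1-\gamma)\ell'\theta'=\gamma\left(\int f_0f_\gamma\,d\mu-\frac{\int f_0\,d\mu\int f_\gamma\,d\mu}{\mu(\mathbb R)}\right).$$
The bracket is a positive multiple of the covariance of two strictly increasing functions. It is nonnegative, and it is positive unless $\mu$ is a point mass, that is, unless $\nu=0$. As $G$ is continuous, (i) follows.

(ii) Divide (5) by $\xi_i$, average against $\pi$, and use $\pi Q\log\xi=0$. This gives
$$(1-\gamma)g(\rho;\gamma,w)=\bar G(\gamma)-\rho+\sum_{i\ne j}\pi_iq_{ij}\Big(\frac{\xi_j}{\xi_i}-1-\log\frac{\xi_j}{\xi_i}\Big).\tag{24}$$
The sum is nonnegative, so $g>0$ whenever $\Lambda(\gamma)<\rho<\bar G(\gamma)$. Together with (i), this proves (ii).

(iii) First order perturbation of the simple eigenvalue $0$ of $Q$ gives $\Lambda(\gamma)\to\bar F(\gamma)$. With (ii), this yields the required lower limit.

Now fix $\rho>\max\{\bar F(\gamma),\bar G(\gamma)\}$. For large $n$, (5) gives $n(Q\xi)_i\le C\xi_i$. Since $\pi Q\xi=0$, it follows that $|Q\xi|\le Cn^{-1}\max_i\xi_i$. The kernel of $Q$ consists of the constants, so $\xi_j/\xi_i=1+O(1/n)$. The sum in (24), with rates $nq_{ij}$, is then $O(1/n)$. Thus $g<0$ for large $n$, which gives the upper limit. With one regime $Q=0$, and nothing depends on $n$. $\square$

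**Theorem 4.5.** *Assume (A1)-(A3) and $d=1$. Suppose that some regime has $b_i>0$ and $\nu_i\ne0$, that $\gamma_+\gamma_-\ge0$, and that $\bar\ell(\gamma_\pm)>0$. Let there be a single regime, or let the generator be $nQ$ with $n$ sufficiently large. Consider the discount rates satisfying (A4).*

*(i) If $|\gamma_+|<|\gamma_-|$, case (d) of Theorem 4.1 holds on a nonempty open interval of these rates, and case (c) never occurs.*

*(ii) If $|\gamma_+|>|\gamma_-|$, case (c) holds on a nonempty open interval of these rates, and case (d) never occurs.*

*Proof.* The condition on $\bar\ell$ says that $\bar G(\gamma_\pm)>\bar F(\gamma_\pm)$. By Proposition 4.4, $\rho_\pm\to\bar G(\gamma_\pm)$, and these limits are strictly ordered in the same way as $|\gamma_\pm|$. Since $\Lambda(\gamma_\pm)\to\bar F(\gamma_\pm)$, the larger threshold eventually exceeds the lower bound in (A4). Now apply Theorem 4.1. $\square$

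The condition $\bar\ell(\gamma)>0$ is automatic for $\gamma\le0$, since convexity of $\psi_i$ gives $\ell_i(\theta_i(\gamma))\ge r_i$. For the utilities (3) with unequal exponents, and under the hypotheses of the theorem, negative exponents produce the stationary phase. Exponents in $(0,1)$, the range considered in [1], produce the trap.

For comparison, take one regime, no jumps, and $0<b\le(1-\gamma_\pm)\sigma^2$, so that the limiting portfolios are unconstrained. Then $G(\gamma_\pm)=r+b^2/(2\sigma^2)$. By (24), $g_+$ and $g_-$ have the same sign, and neither (c) nor (d) can occur.

### 4.4. An example with two regimes

When switching is not fast, changes of preference alone can produce either intermediate phase. Take one stock and two regimes with the same market coefficients. Let $U_i=u_{\gamma_i}$, with $\gamma_1>\gamma_2$ and $\ell(\theta(\gamma_i))>0$. Put $q=q_{12}+q_{21}$.

The upper end corresponds to $a=1$ and the lower end to $a=2$. Solving (5) with $w_i=1_{\{i=a\}}$ and $s=\rho-F(\gamma_a)$ gives
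$$g=\ell(\theta(\gamma_a))-\frac{\pi_as(s+q)}{(1-\gamma_a)(s+\pi_aq)}.$$
The threshold is therefore $F(\gamma_a)+s_a$, where $s_a$ is the positive root of
$$\pi_as(s+q)=(1-\gamma_a)\,\ell(\theta(\gamma_a))\,(s+\pi_aq).$$

For fixed $q$, this threshold tends to infinity as $\pi_a\to0$, and to $G(\gamma_a)$ as $\pi_a\to1$. Sufficiently rare spells of higher risk aversion thus create a stationary phase, while sufficiently rare spells of lower risk aversion create a trap. This also shows that the restriction on the switching speed in Theorem 4.5 cannot be dropped.

For a numerical instance, take a Black-Scholes market with $r=0.02$, $b=0.04$ and $\sigma=0.2$. Let the relative risk aversions be $2$ and $5$, with $q_{12}=0.05$ and $q_{21}=0.45$. Then
$$\rho_+\approx0.041,\qquad\rho_-\approx0.837.$$
An investor with either fixed risk aversion sees her wealth tend to zero whenever $\rho>0.04$. The investor who switches between them has a stationary wealth distribution for every $\rho\in(\rho_+,\rho_-)$.

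## 5. CONCLUSION AND OUTLOOK

Under (A1)-(A4), the long-run behaviour of optimal wealth is determined by two algebraic systems, one for each end of the wealth scale. The shape of the utilities in between affects neither the phase, nor the growth rates, nor the Pareto exponents. Under the hypotheses of Theorem 4.5, the intermediate phase is selected by which limiting risk aversion is closer to one.

Three questions remain open here. We have not treated the finite horizon problem with time-dependent coefficients, beyond Remark 3.7. The covariance argument that orders the thresholds uses a single stock. Finally, (A4) excludes the range $\Lambda(\gamma_+)<\rho\le\Lambda(\gamma_-)$, which can arise when the rich are more risk averse than the poor.

## APPENDIX A. A COUPLING ESTIMATE

Fix an active regime $o$. Let $\mu_y$ be the law at time one of the solution of (16) started at $y$, with the regime frozen at $o$. Write $\operatorname{Ent}$ for relative entropy. The next proof uses coupling by change of measure, as in Wang [18].

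**Lemma A.1.** *Under (A1)-(A4), $\operatorname{Ent}(\mu_y\mid\mu_{y'})\le C(y-y')^2$.*

*Proof.* Let $Y$ start at $y$. Let $Y'$ start at $y'$ and solve the same equation, with the same noise and the additional drift $(Y_t-Y_t')/(1-t)$ for $t<1$. The Lipschitz bounds give
$$\frac d{dt}E(Y_t-Y_t')^2\le\Big(C-\frac2{1-t}\Big)E(Y_t-Y_t')^2.$$
Hence $E(Y_t-Y_t')^2\le C(1-t)^2(y-y')^2$.

By Theorem 3.5, $|\theta_o^*\sigma_o|$ is bounded away from zero. The additional drift can therefore be written as $\theta_o^*(Y_t')\sigma_ov_t$, where
$$E\int_0^1|v_t|^2dt\le C(y-y')^2.$$
It follows that $Y'$ extends to time one, with $Y_1'=Y_1$ almost surely.

Let $v^n$ be $v$ switched off when $\int_0^t|v_s|^2ds$ reaches $n$. Let $Y^n$ solve the frozen equation from $y'$, driven by $W+\int v^n\,dt$. By Girsanov's theorem, $Y_1^n$ has law $\mu_{y'}$ under a probability $P^n$ with
$$\operatorname{Ent}(P\mid P^n)=\tfrac12E\int_0^1|v_t^n|^2dt.$$
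Relative entropy decreases under taking images and is lower semicontinuous. Since $P(Y_1^n=Y_1)\to1$, the result follows. $\square$

*Proof of Lemma 4.2.* For probabilities $\mu,\mu'$ and an event $B$, we have the standard inequalities
$$\mu(B)\log\frac1{\mu'(B)}\le\operatorname{Ent}(\mu\mid\mu')+\log2,\qquad\|\mu-\mu'\|_{TV}\le1-\tfrac12e^{-\operatorname{Ent}(\mu\mid\mu')}.\tag{25}$$
The second is the Bretagnolle-Huber inequality.

By irreducibility and the bound $E_s|Y_1-Y_0|\le C$, there are $K_1$ and $\epsilon_1>0$ such that $P_s(|Y_1|\le K_1,\alpha_1=o)\ge\epsilon_1$ for all $s\in[-K,K]\times S$. The chain then stays at $o$ until time two with probability $e^{q_{oo}}$, independently of the other noises. Thus
$$P_2(s,\cdot)\ge\epsilon_1e^{q_{oo}}\int(\mu_y\otimes\delta_o)\,\lambda_s(dy)\tag{26}$$
for some probability $\lambda_s$ on $[-K_1,K_1]$.

Lemma A.1 and the second inequality in (25) bound the distance between any two of these mixtures away from one. This proves the total variation assertion.

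Next choose $y_0$ so large that $\mu_{y_0}((K,\infty))\ge1/2$. Lemma A.1 and the first inequality in (25) bound $\mu_y((K,\infty))$ away from zero for $|y|\le K_1$. By (26), the same holds for $P_s(Y_2>K)$. The argument for $\{Y_2<-K\}$ is identical. $\square$
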